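# The Optimal Per-Learner Regret of Distributed Online Learning with Multiple Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners in a network observe different data streams and are asked to agree on one kernel predictor. We determine how much regret this agreement forces on the worst-off learner. The answer depends on the *conflict* $\Gamma$ of the streams: the smallest regret that one fixed function can offer to all learners at all times. For convex Lipschitz losses, a fixed dictionary containing a Gaussian kernel, and any connected network of $J$ learners with diameter $D$, the minimax per-learner regret over $T$ slots under exact consensus is
$$\Theta\big(\sqrt{DT}+\Gamma^{2/3}T^{1/3}\sqrt{\log J}\big)$$
when $D\le T$ and $1\le\Gamma\le T/\log_2^{3/2}J$. A deterministic algorithm attains this rate without knowing $\Gamma$. On a fixed network, a budget $V$ for consensus violation changes the rate to $\Theta(\sqrt T+\Gamma\min\{(T/\Gamma)^{1/3},(T/V)^{1/4}\})$. Hence regret and violation can both be kept at $O(\sqrt T)$ for every learner if and only if $\Gamma=O(T^{3/8})$.

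## I. Introduction

Devices in an Internet-of-Things system often have to run a common predictor although each device sees its own stream. A device that accepts the common predictor needs assurance that it works on its own data. A bound on the network average gives no such assurance, because it can hide linear regret at some devices.

Online multiple kernel learning gives a single learner regret $O(\sqrt T)$ [3]. Chae and Hong [1], [2] proposed a distributed version, DOMKL, and stated a demanding guarantee for it: *every* learner has regret $O(\sqrt T)$ on its own stream, and *every* learner has consensus violation $O(\sqrt T)$. This paper determines when such a guarantee is achievable, and what replaces it when it is not.

The sharp results of decentralized online learning concern other criteria. The optimal bounds in [4], [5] evaluate each model on the sum of all losses. Joint regret [6], [7] and multitask regret [8] add up the losses of the learners. Controlling each learner separately is a multi-objective problem in the tradition of Blackwell [9], for which hindsight benchmarks can be unattainable [10]. Known positive results use per-round minimax benchmarks [11], competitive ratios for nonnegative costs [12], constraints that hold on every window [13], or i.i.d. data [14]. We know of no earlier tight bound in terms of the quality of the best common function.

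**Contributions:**

- We give an algorithm with zero consensus violation in which every learner has regret $O(\sqrt{DT}+\Gamma^{2/3}T^{1/3}\sqrt{\log J})$ on arbitrary streams. The number of kernels enters only logarithmically (Theorem 1). The main idea is to revise the weights of the learners in hindsight, and to show that a small, late revision has only a second-order cost.
- We prove a matching lower bound on every connected graph, including the dependence on $D$ and $J$. It allows randomization and unlimited messages (Theorem 2).
- We determine how much a violation budget helps (Theorem 3). Suppose one fixed function has regret at most $\sqrt T$ for all learners at all times. Even then, violation $O(\sqrt T)$ can force regret $\Omega(T^{5/8})$ on some learner. With unrestricted conflict it forces linear regret, so the guarantee stated in [1], [2] needs an assumption relating the streams.

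Section II sets up the problem and Section III describes the method. Section IV states and proves the theorems, and Section V concludes. The lemmas are proved in the appendices.

*Notations:* The indices $j$, $t$, $p$ refer to learners, slots and kernels. With $J\ge2$ learners and $P$ kernels, we write $H=\log_2J$ and $\Lambda=\log_2(2P)$. Both are at least one.

## II. Preliminaries

Kernel $p$ has a feature map $z_p$ into a Hilbert space $\mathcal H_p$. This may be the exact feature map or a random feature map. Put $z=(z_1,\dots,z_P)$. On $\bigoplus_p\mathcal H_p$ we use the Hilbert norm $\|\cdot\|_2$ and the dual pair of norms
$$\|\theta\|=\sum_p\|\theta^p\|_2,\qquad \|g\|_*=\max_p\|g^p\|_2 .$$
The comparator class is $\mathcal F=\{\langle\theta,z(\cdot)\rangle:\|\theta\|\le1\}$, the convex hull of the unit balls of the $P$ kernels.

The learners are the vertices of a connected graph of diameter $D$. They know the graph and $T$. In slot $t$, learner $j$ commits to a function $\hat f_{j,t}$ and then receives an input $x_{j,t}$ and a loss $\mathcal L_{j,t}:\mathbb R\to\mathbb R$, which includes the label. It then exchanges messages with its neighbors $\mathcal N_j$. Let
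$$L_{j,t}(f)=\sum_{s\le t}\mathcal L_{j,s}(f(x_{j,s})),\qquad \hat L_{j,t}=\sum_{s\le t}\mathcal L_{j,s}(\hat f_{j,s}(x_{j,s})),\qquad L^\star_{j,t}=\min_{f\in\mathcal F}L_{j,t}(f).$$
The two criteria of [1] are
$$\mathrm{regret}^j_{\rm a}(t)=\hat L_{j,t}-L^\star_{j,t},\qquad \mathrm{regret}^j_{\rm d}(T)=\sum_{t\le T}\Big|\sum_{i\in\mathcal N_j}\big(\hat f_{j,t}-\hat f_{i,t}\big)(x_{j,t})\Big|^2 .$$
We define the **conflict** of the data as
$$\Gamma^\star=\min_{f\in\mathcal F}\ \max_{j,\;t\le T}\ \big(L_{j,t}(f)-L^\star_{j,t}\big). \tag{1}$$

The kernels are combined through the potential
$$\Phi(u)=\ln\Big(\frac1P\sum_p\cosh\|u^p\|_2\Big).$$
It is convex, being a log-sum-exp of the convex functions $\ln\cosh\|u^p\|_2$. It satisfies $\Phi(0)=0$, $\nabla\Phi(0)=0$, $\|\nabla\Phi\|\le1$ and $\Phi(u)\ge\|u\|_*-\Lambda$. At radius $r$, the Hessian of $\cosh\|\cdot\|_2$ has eigenvalues $\cosh r$ and $(\sinh r)/r\le\cosh r$. Hence $0\le\nabla^2\Phi[h,h]\le\|h\|_*^2$, which gives
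$$\Phi(u+h)\le\Phi(u)+\langle\nabla\Phi(u),h\rangle+\tfrac12\|h\|_*^2,\qquad \|\nabla\Phi(u+h)-\nabla\Phi(u)\|\le\|h\|_* . \tag{2}$$

## III. Methods

A natural method weights learner $j$ by $\exp(\gamma\,\mathrm{regret}^j_{\rm a})$ and descends on the weighted loss. The observed regret differs by up to $\Gamma^\star$ from the regret against the best common function, and this error is paid on every movement of the weights. The resulting bound $(\ln J)/\gamma+\gamma\Gamma^\star T$ is at best of order $\sqrt{\Gamma^\star T\ln J}$.

We use these weights only provisionally. Later we replace them by piecewise constant weights that look slightly ahead, so that each jump pays for its own error. This requires an optimizer that tolerates late revisions of its gradients.

### A. Learning from Revised Gradients

Steps $n=1,2,\dots$ are grouped into *blocks* of $\tau$ steps. Step $n$ has a provisional gradient $a_n$, revealed after that step, and a final gradient $\bar a_n$. Only the sum of the final gradients in a block is revealed, at the end of the block. We require
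$$\|a_n\|_*\le1,\qquad\|\bar a_n\|_*\le1,\qquad\|\bar a_n-a_n\|_*\le\lambda . \tag{3}$$

> **Algorithm 1** (parameters $\eta,\lambda,\tau$)
>
> **Initialization:** $u=\xi_1=0$ and $\theta_1=0$.
>
> **Iteration:** $n=1,2,\dots$
> - Output $\theta_{n+1}=\nabla\Phi(\xi_n)$.
> - If $n$ is not last in its block, let $s_n$ be a subgradient of $\|\cdot\|$ at $\nabla\Phi(\xi_n)-\nabla\Phi(u)$, and set $\xi_{n+1}=\xi_n-2\eta(a_n+\lambda s_n)$.
> - Otherwise, replace $u$ by $u-\eta\sum_{\text{block}}\bar a_m$ and set $\xi_{n+1}=u$.

The output $\theta_{n+1}$ does not use $a_n$, which leaves one step for communication. The fast and slow variables resemble those of Lookahead [15], and the analysis uses a negative Bregman term as in mirror-prox [16].

**Lemma 1.** *Under (3), for every $N$ and every $\theta$ with $\|\theta\|\le1$,*
$$\sum_{n\le N}\langle\bar a_n,\theta_n-\theta\rangle\le\frac\Lambda\eta+9\eta N+8\eta\lambda^2\tau N .$$

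*Proof:* See Appendix A. ∎

The delay $\tau$ is multiplied by $\lambda^2$, where a direct delay argument would give $\lambda$.

### B. The Proposed Distributed Algorithm

Each learner uses a *baseline* $\beta_{j,t}$, a number it can compute after slot $t$, with $\beta_{j,0}=0$. The main example is $\beta_{j,t}=L^\star_{j,t}$. Given a parameter $\Gamma\ge0$, define
$$R=R(\Gamma)=\sqrt{DT\Lambda}+\Gamma^{2/3}T^{1/3}H^{1/2}\Lambda^{1/6},$$
$$\gamma=\frac HR,\qquad\eta=\frac{6D\Lambda}R,\qquad\lambda=\min\{2,4\gamma\Gamma\},\qquad\tau=\Big\lceil\frac R{6D\sqrt{H\Lambda}}\Big\rceil . \tag{4}$$

Slots are grouped into *frames* of $6D$ slots, and each frame is one step of Algorithm 1. Some frames are marked as *checkpoints*. Frame $0$ is a checkpoint, with uniform weights $w_0$.

> **Algorithm 2** (at learner $j$)
>
> **Local step, in frame $n$:**
> - Predict with $\langle\theta_n,z(\cdot)\rangle$.
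> - Let $g_{j,n}$ be the average over the frame of subgradients of $\theta\mapsto\mathcal L_{j,t}(\langle\theta,z(x_{j,t})\rangle)$ at $\theta_n$.
> - Set $X_{j,n}=\hat L_{j,6Dn}-\beta_{j,6Dn}$.
>
> **Global step, during frame $n+1$:**
> - Compute $w_{j,n}=e^{\gamma X_{j,n}}/\sum_ie^{\gamma X_{i,n}}$.
> - Let $l$ be the latest checkpoint. If $\|w_n-w_l\|_1>2\gamma\Gamma$, mark both $n-1$ and $n$. Also mark $n$ if it ends a block.
> - Run step $n$ of Algorithm 1 with $a_n=\sum_iw_{i,n}g_{i,n}$ and $\bar a_m=\sum_iv_{i,m}g_{i,m}$. Here $v_m$ is the value of $w$ at the first checkpoint at or after $m$.

When a block ends, all of its vectors $v_m$ are known. A global step needs three network-wide sums, two of scalars and one of vectors. Each takes at most $2D$ slots on a breadth-first spanning tree, as in distributed mini-batching [17]. All learners therefore hold the same $\theta_n$.

**Remark 1.** The baseline $L^\star_{j,t}$ is the value of a convex program on local data. Part (a) of Theorem 1 also allows cheaper baselines, such as zero or the loss of a stand-alone online learner.

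## IV. Theoretical Analysis

We assume:

- **(a1)** Every $\mathcal L_{j,t}$ is convex and 1-Lipschitz.
- **(a2)** $\|z_p(x)\|_2\le1$ for all $p$ and $x$.

The lower bounds also use:

- **(a3)** For some kernel in the dictionary, there are $T$ inputs whose Gram matrix is at least $I/2$.

A Gaussian kernel on $\mathbb R^d$ satisfies (a3), because the inputs can be placed far apart.

Consider all data sequences that satisfy (a1) and $\Gamma^\star\le\Gamma$, and all algorithms with $\max_j\mathbb E\,\mathrm{regret}^j_{\rm d}(T)\le V$ on these sequences. Let $R^\star(\Gamma,V)$ be the minimax value of $\max_j\mathbb E\,\mathrm{regret}^j_{\rm a}(T)$. The algorithms may be randomized, may send arbitrary messages, and may predict outside $\mathcal F$.

**Theorem 1.** *Assume (a1) and (a2).*

*(a) Algorithm 2 has zero consensus violation. Let $f\in\mathcal F$, put $\phi_{j,t}=L_{j,t}(f)-\beta_{j,t}$, and suppose that*
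$$|\phi_{i,t}-\phi_{j,t}|\le\Gamma\quad\text{for all }i,j,t. \tag{5}$$
*Then $\hat L_{j,t}-L_{j,t}(f)\le400R(\Gamma)$ for every $j$ and every $t\le T$.*

*(b) A restarted version takes no parameter $\Gamma$ and has zero consensus violation. On every data sequence it satisfies*
$$\max_j\mathrm{regret}^j_{\rm a}(T)=O\big(\sqrt{DT\Lambda}+(\Gamma^\star)^{2/3}T^{1/3}H^{1/2}\Lambda^{1/6}\big),$$
*with an absolute constant.*

**Theorem 2.** *Assume (a1)–(a3), $T\ge\max\{D,512\}$ and $1\le\Gamma\le T/H^{3/2}$. On every connected graph,*
$$R^\star(\Gamma,0)\ge\max\Big\{\tfrac12\sqrt{DT},\ \tfrac1{230}\Gamma^{2/3}T^{1/3}H^{1/2}\Big\}.$$

**Theorem 3.** *Assume (a1)–(a3), and fix the graph and $P$. There is $c_0>0$ such that, for $T\ge512$, $1\le\Gamma\le T$ and $0\le V\le c_0T$,*
$$R^\star(\Gamma,V)=\Theta\Big(\sqrt T+\Gamma\min\big\{(T/\Gamma)^{1/3},\,(T/V)^{1/4}\big\}\Big).$$
*Here $T/0=\infty$, and all constants depend only on the graph and $P$.*

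**Remark 2.** Condition (5) restricts only differences between learners. If their streams and baselines coincide, it holds with $\Gamma=0$ for every $f$, however much the data drift.

**Remark 3.** In all of our hard instances, one function is exactly optimal for every learner at time $T$. The lower bounds therefore also hold for regret against the minimizer of the total network loss, which is the consensus comparator of [1], [2]. The hard losses have one kink. Smoothing it changes every cumulative loss by an arbitrarily small amount.

### A. Proof of Theorem 1

*(a) Known $\Gamma$.* Write $f=\langle\theta,z(\cdot)\rangle$ with $\|\theta\|\le1$, and let $Q_n\in\mathbb R^J$ have entries $\hat L_{j,6Dn}-L_{j,6Dn}(f)$. Fix $t$ and let $N=\lfloor t/(6D)\rfloor$. For the analysis, end the current block at frame $N$, so that $N$ is a checkpoint. This does not affect $\theta_1,\dots,\theta_N$.

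The next lemma is a be-the-leader inequality (compare [18]) whose negative term absorbs the error of the baselines.

**Lemma 2.** *We have $\|v_n-w_n\|_1\le\lambda$ for all $n\le N$. Under (5),*
$$\max_jQ_{j,N}\le\sum_{n\le N}\langle v_n,Q_n-Q_{n-1}\rangle+\frac{\ln J}\gamma+\Gamma+\frac{\gamma\Gamma^2}8\Big\lceil\frac N\tau\Big\rceil . \tag{6}$$

*Proof:* See Appendix B. ∎

The excess loss in one slot is at most 2, so we may assume $R<T$. The definition of $R$ gives
$$DT\Lambda\le R^2,\qquad \Gamma^2TH^{3/2}\Lambda^{1/2}\le R^3 .$$
It follows that $D\le R$ and $H\Gamma^2\le R^2$.

By (a1), (a2) and Lemma 2, condition (3) holds. Convexity and Lemma 1 yield
$$\sum_n\langle v_n,Q_n-Q_{n-1}\rangle\le6D\sum_n\langle\bar a_n,\theta_n-\theta\rangle\le R+9\eta T+8\eta\lambda^2\tau T .$$
From (4), we have $9\eta T\le54R$ and
$$\lambda^2\tau\le16\gamma^2\Gamma^2\frac R{6D\sqrt{H\Lambda}}+4 .$$
Thus $8\eta\lambda^2\tau T\le128R+192R$, and the sum in (6) is at most $375R$.

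The other three terms of (6) are at most $R$, $R$ and $R/4$. The slots after frame $N$ add at most $12D\le12R$. The total is below $400R$.

*(b) Unknown conflict.* Define $\Gamma_i$ by $R(\Gamma_i)=2^iR(0)$ for $i\ge0$. Run $i$, which starts after some slot $t_0$, is a fresh copy of Algorithm 2 with parameter $\Gamma_i$ and baseline $L^\star_{j,t}-L^\star_{j,t_0}$.

A learner floods a time-stamped alarm when its regret has grown by more than $401R(\Gamma_i)$ during the run. All learners start run $i+1$ exactly $D$ slots after the earliest alarm, so consensus is preserved. Regret changes by at most 2 per slot. Hence run $i$ adds at most
$$401R(\Gamma_i)+2\min\{D+1,T\}\le405R(\Gamma_i)$$
to the regret of any learner.

Suppose $\Gamma_i\ge2\Gamma^\star$. Within the run, the minimizer in (1) has $|\phi_{j,t}|\le\Gamma^\star$, so it satisfies (5). By part (a), regret grows by at most
$$\min\{400R(\Gamma_i)+\Gamma^\star,\,2T\}\le401R(\Gamma_i),$$
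and no alarm is raised. The last run therefore has $R(\Gamma_i)\le2R(2\Gamma^\star)\le4R(\Gamma^\star)$. Summing the geometric series completes the proof. ∎

### B. Proof of Theorem 2

Take $K\le T$ inputs $x_1,\dots,x_K$ from (a3), and let $\alpha=(2K)^{-1/2}$. For any signs $\sigma_b$, there is $f^\star\in\mathcal F$ with $f^\star(x_b)=\sigma_b\alpha$. Indeed, the minimum-norm interpolant has squared norm at most $2K\alpha^2=1$.

In every slot, all learners receive the same input. Their losses are zero unless specified. If $\hat y_t\in\mathbb R^J$ is the vector of predictions and $\mathbf L$ is the graph Laplacian, then
$$\sum_j\mathrm{regret}^j_{\rm d}(T)=\sum_t\|\mathbf L\hat y_t\|_2^2 . \tag{7}$$
Since the graph is connected, zero violation forces all predictions to coincide.

*(a) The cost of distance.* This is the usual delay argument [19], [4]. Choose learners $i$ and $j$ at distance $D$, and let $K=\lfloor T/D\rfloor$. During the $b$-th period of $D$ slots, the input is $x_b$ and learner $j$ has loss $|\hat y-\sigma_b\alpha|$. The signs are independent and uniform. The function $f^\star$ has zero loss, so $\Gamma^\star=0$.

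During period $b$, the prediction of learner $i$ is independent of $\sigma_b$. Learner $j$ makes the same prediction, so its expected regret is at least $KD\alpha\ge\sqrt{DT}/2$. Some fixed sign sequence attains this bound.

*(b) The cost of conflict.* Let $\nu=(T/\Gamma)^{2/3}$ and take any $K\le4\nu$. Since $T\ge512$ and $\Gamma\ge1$, we have $K\le T/2$. Put
$$B=\Big\lfloor\frac T{2K}\Big\rfloor,\qquad\rho=\frac\Gamma{46},\qquad c=\frac\rho{\alpha B}\le\frac{4\sqrt2\,\rho K^{3/2}}T\le1 . \tag{8}$$

A *round* involves two disjoint groups of learners, a fresh input $x_b$, weights $c_1,c_2\in[0,c]$ and a sign $\sigma_b$. It lasts $2B$ slots, with the following losses.

| Slots | Group 1 | Group 2 |
|---|---|---|
| first $B$ | $c_1\lvert\hat y-\alpha\rvert$ | $c_2\lvert\hat y+\alpha\rvert$ |
| last $B$, if $\sigma_b=+1$ | $0$ | $c_2\lvert\hat y-\alpha\rvert$ |
| last $B$, if $\sigma_b=-1$ | $c_1\lvert\hat y+\alpha\rvert$ | $0$ |

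For every learner, the value $\sigma_b\alpha$ minimizes the total loss of a completed round over all real numbers. In an unfinished round, $f^\star$ loses at most $2c\alpha B=2\rho$. Hence any sequence of at most $K$ rounds has $\Gamma^\star\le\Gamma$, and $f^\star$ is optimal for every learner at the end.

The next lemma uses the tangent-to-a-circle strategy from balancing games [20], [21].

**Lemma 3.** *Fix an algorithm, the preceding data, two groups and an integer $k\ge2$. There is a deterministic sequence of at most $k$ rounds with the following property. On the losses that one of the two groups receives in these rounds, the predictions of learner 1 have expected loss at least $\rho\sqrt k/5$ above that of $f^\star$.*

*Proof:* See Appendix C. ∎

Let $m=\lfloor H\rfloor$, $k=2\lceil\nu/m\rceil$ and $K=mk$. The hypothesis on $\Gamma$ gives $\nu\ge m$, so $2\nu\le K\le4\nu$.

Start with $2^m$ learners. Split them into two halves, apply Lemma 3, and retain the half that it selects. Repeat until one learner remains. That learner belongs to the selected group in all $m$ stages, and it predicts as learner 1 does. Its expected regret is therefore at least
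$$\frac{m\rho\sqrt k}5=\frac{\rho\sqrt{mK}}5\ge\frac{\rho\sqrt{H\nu}}5=\frac{\Gamma^{2/3}T^{1/3}H^{1/2}}{230}.\qquad∎$$

### C. Proof of Theorem 3

*(a) The lower bound.* Give one learner a fresh input from (a3) in each slot, with absolute loss and a random label $\pm(2T)^{-1/2}$. Then $\Gamma^\star=0$, and every algorithm has expected regret at least $\sqrt{T/2}$.

For the second term, use the rounds above with groups $\{1\}$ and $\{2\}$. The null space of $\mathbf L$ consists of the constant vectors. By (7) and Cauchy–Schwarz, there is a constant $C_0$, depending only on the graph, such that
$$\mathbb E\sum_t|\hat y_{1,t}-\hat y_{2,t}|\le C_0\sqrt{TV}.$$
Apply Lemma 3 with
$$k=K=\Big\lfloor\min\Big\{2\nu,\frac{\sqrt{T/V}}{60C_0}\Big\}\Big\rfloor ,$$
which is at least 2 when $c_0$ is small enough. The losses are $c$-Lipschitz. By (8), one of the two learners has expected regret at least
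$$\frac{\rho\sqrt K}5-cC_0\sqrt{TV}\ge\rho\sqrt K\Big(\frac15-6KC_0\sqrt{V/T}\Big)\ge\frac{\rho\sqrt K}{10}.$$
This has the claimed order.

*(b) The upper bound.* Let $\delta=\sqrt{V/T}/(2J\sqrt P)$, and take $c_0\le1$. Suppose each learner adds a personal vector of Hilbert norm at most $\delta$ to a common parameter. Two learners' functions then differ by at most $2\delta\sqrt P$ at every input, so every violation is at most $V$.

**Lemma 4.** *If $\delta\ge T^{-1/2}$, some algorithm of this form has regret $O(\sqrt T+\Gamma/\sqrt\delta)$ at every learner whenever $\Gamma^\star\le\Gamma$.*

*Proof:* See Appendix D. ∎

If $0<\delta<T^{-1/2}$, Theorem 1 already gives this bound, because
$$\Gamma^{2/3}T^{1/3}=(\Gamma T^{1/4})^{2/3}(\sqrt T)^{1/3}\le\Gamma/\sqrt\delta+\sqrt T .$$
Theorem 1 also gives $O(\sqrt T+\Gamma^{2/3}T^{1/3})$ for every $V\ge0$. Taking the better bound proves the theorem. ∎

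## V. Concluding Remarks

We determined the per-learner regret caused by consensus. On a fixed network, regret $O(\sqrt T)$ can be guaranteed up to conflict of order $T^{1/4}$ under exact consensus, and up to order $T^{3/8}$ under the violation budget of [1]. Regret remains sublinear whenever the conflict is sublinear.

These are worst-case rates for Lipschitz losses. Stochastic streams, curved losses, or a fixed small number of features may allow better ones. We leave open the exact dependence on $\log P$, and the optimal rate when the function in (1) may depend on $t$.

## Appendix A: Proof of Lemma 1

Write $\tilde\theta_n=\nabla\Phi(\xi_n)=\theta_{n+1}$. Consider a block, possibly incomplete, with $m\le\tau$ steps. Let $u$ be its slow variable, and put
$$S=\sum\bar a_n,\qquad u'=u-\eta S,\qquad b=\nabla\Phi(u),\qquad b'=\nabla\Phi(u').$$
Define $\psi(\xi)=\Phi(\xi)-\Phi(u')-\langle b',\xi-u'\rangle\ge0$. By (2), for every $h$,
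$$0\le\psi(u+h)\le\psi(u)+\langle b-b',h\rangle+\tfrac12\|h\|_*^2 .$$
Minimizing over $h$ gives $\psi(u)\ge\frac12\|b-b'\|^2$.

Apply (2) to each fast update, including a hypothetical one at the last step of the block. Since the block starts at $\xi=u$, telescoping gives
$$\sum\langle a_n+\lambda s_n,\tilde\theta_n-b'\rangle\le\frac{\psi(u)}{2\eta}+\eta m(1+\lambda)^2 .$$
The choice of $s_n$ ensures $\langle s_n,\tilde\theta_n-b'\rangle\ge\|\tilde\theta_n-b\|-\|b-b'\|$. Therefore
$$\langle\bar a_n-a_n,\tilde\theta_n-b'\rangle\le\lambda\|\tilde\theta_n-b\|+\lambda\|b-b'\|\le\lambda\langle s_n,\tilde\theta_n-b'\rangle+2\lambda\|b-b'\| .$$
Also, $\eta\langle S,b'\rangle=\Phi(u)-\Phi(u')-\psi(u)$. Combining these facts,
$$\sum\langle\bar a_n,\tilde\theta_n\rangle\le\frac{\Phi(u)-\Phi(u')}\eta+\eta m(1+\lambda)^2+2\lambda m\|b-b'\|-\frac{\|b-b'\|^2}{4\eta}.$$
The last two terms together are at most $4\eta\lambda^2m^2$.

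Now sum over the blocks. The final slow variable is $\bar u=-\eta\sum_{n\le N}\bar a_n$, and $\langle\bar u,\theta\rangle-\Phi(\bar u)\le\Lambda$. Hence
$$\sum_{n\le N}\langle\bar a_n,\tilde\theta_n-\theta\rangle\le\frac\Lambda\eta+\eta N\big((1+\lambda)^2+4\lambda^2\tau\big).$$

By (2), replacing $\tilde\theta_n$ with $\theta_n$ costs at most $\sum_{n=2}^N\|\xi_n-\xi_{n-1}\|_*$. A block contributes at most $2\eta m(1+\lambda)$ through its fast updates, and at most $2\eta m(1+\lambda)+\eta m$ through its reset. The cost is thus at most $\eta N(5+4\lambda)$. Finally,
$$(1+\lambda)^2+5+4\lambda+4\lambda^2\tau\le9+8\lambda^2\tau .\qquad∎$$

## Appendix B: Proof of Lemma 2

If $n$ is a checkpoint, then $v_n=w_n$. Otherwise, let $l<n<l'$ be the surrounding checkpoints. The tests at $n$ and at $l'$ were both made against $w_l$. Neither exceeded the threshold, because neither $n$ nor $l'-1$ is marked. Thus $\|v_n-w_n\|_1\le4\gamma\Gamma$. This distance is also at most 2.

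Let $0=n_0<\dots<n_K=N$ be the checkpoints. Put
$$\omega_k=w_{n_k},\qquad\zeta_k=\|\omega_k-\omega_{k-1}\|_1,\qquad h(X)=\frac1\gamma\ln\sum_je^{\gamma X_j}.$$
A direct computation gives
$$h(X_{n_k})-h(X_{n_{k-1}})=\langle\omega_k,X_{n_k}-X_{n_{k-1}}\rangle-\frac1\gamma\mathrm{KL}(\omega_k\|\omega_{k-1}), \tag{9}$$
and Pinsker's inequality gives $\mathrm{KL}(\omega_k\|\omega_{k-1})\ge\zeta_k^2/2$.

Write $X_{n_k}=Q_{n_k}+\varphi_k$. Then $\varphi_0=0$, and by (5) the entries of each $\varphi_k$ lie in an interval of length $\Gamma$. The entries of $\omega_k-\omega_{k-1}$ sum to zero. Summation by parts therefore gives, for every $j$,
$$\sum_k\langle\omega_k,\varphi_k-\varphi_{k-1}\rangle=\langle\omega_K,\varphi_K\rangle-\sum_k\langle\omega_k-\omega_{k-1},\varphi_{k-1}\rangle\le(\varphi_K)_j+\Gamma+\frac\Gamma2\sum_k\zeta_k .$$
Sum (9), and use $Q_{j,N}+(\varphi_K)_j\le h(X_N)$ and $h(0)=(\ln J)/\gamma$. This yields
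$$Q_{j,N}\le\sum_n\langle v_n,Q_n-Q_{n-1}\rangle+\frac{\ln J}\gamma+\Gamma+\sum_k\Big(\frac{\Gamma\zeta_k}2-\frac{\zeta_k^2}{2\gamma}\Big).$$

A test that exceeds the threshold creates one or two new checkpoints. Their values $\zeta_k$ have a sum $\zeta>2\gamma\Gamma$, so they contribute at most $\Gamma\zeta/2-\zeta^2/(4\gamma)\le0$ to the last sum. Every other checkpoint ends a block and contributes at most $\gamma\Gamma^2/8$. There are $\lceil N/\tau\rceil$ blocks. ∎

## Appendix C: Proof of Lemma 3

Let $r=\rho\sqrt k$. We maintain a point $q=(q_1,q_2)$, starting from $(r,r)$, and stop as soon as $\max\{q_1,q_2\}\ge1.2r$. In each round, choose
$$(c_1,c_2)=c\,(q_2,q_1)/\|q\|_2 .$$
We check below that both coordinates of $q$ stay positive until we stop.

Clip the predictions of learner 1 to $[-\alpha,\alpha]$, and let $\mu\alpha$ be their expected average over the first $B$ slots of the round. The number $\mu\in[-1,1]$ is determined by the algorithm and by the data already fixed. Choose $\sigma_b=+1$ if $\mu\le0$, and $\sigma_b=-1$ otherwise.

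On the data of the two groups, learner 1's predictions have expected losses at least $c_1\alpha B(1-\mu)$ and $c_2\alpha B(1+\mu)$. The losses of $f^\star$ are $c_1\alpha B(1-\sigma_b)$ and $c_2\alpha B(1+\sigma_b)$. The expected excess losses are therefore at least the two coordinates of
$$e=\sigma_b\,\alpha B\,(1+|\mu|)\,(c_1,-c_2).$$
Replace $q$ by $q+e$. The accumulated expected excess of group $i$ is then always at least $q_i-r$.

The vector $e$ is orthogonal to $q$, and its length lies in $[\rho,2\rho]$. Thus each round increases $\|q\|_2^2$ by at least $\rho^2$.

We claim that both coordinates stay in $(0.74r,1.2r)$ until we stop. A round moves a coordinate by at most $2\rho\le\sqrt2\,r$, so it remains above $-0.68r$. If we do not stop, both coordinates have absolute value below $1.2r$. Since $\|q\|_2^2\ge2r^2$, each has square above $0.56r^2$, so each exceeds $0.74r$. This proves the claim.

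If we did not stop within $k$ rounds, we would have $3r^2\le\|q\|_2^2<2.88r^2$, which is impossible. So we stop, and then $q_i-r\ge r/5$ for one of the groups. ∎

## Appendix D: Proof of Lemma 4

We measure time by the size of the accumulated gradients. In this clock, the personal vectors gain enough in every frame to pay for that frame.

Constants in $O(\cdot)$ depend only on the graph and $P$. The constant $\varepsilon\in(0,1)$ is chosen last, sufficiently small in terms of them. In this appendix, set
$$R=\varepsilon^{-2}\big(\sqrt T+\Gamma/\sqrt\delta\big),\qquad M=R\sqrt{\varepsilon\delta},\qquad A=\varepsilon\delta R,\qquad\gamma=\varepsilon/R,$$
$$\eta=A/R,\qquad\tau=\lceil R/A\rceil,\qquad\lambda=24\gamma M,\qquad\eta'=1/(\varepsilon^2R).$$
Then $M\ge\Gamma\ge1$, $1/\varepsilon\le A\le R$, and $\lambda^2=576\varepsilon^3\delta\le1/4$.

*(a) The algorithm.* In frame $n$, learner $j$ predicts with the parameter $\theta_n+d_{j,t}$ and obtains a subgradient $g_{j,t}$ there. It updates $d_{j,t}$ by projected gradient descent with step $\eta'$ on the ball $\|d\|_2\le\delta$, starting at zero. Let $X_{j,t}=\mathrm{regret}^j_{\rm a}(t)$. Predictions lie in $[-2,2]$, so $X_{j,t}$ changes by at most 3 per slot.

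Each learner divides time into its own *intervals*. An interval ends when $X_j$ has moved by at least $9M$ from its value at the start, in which case we call it *full*. An interval also ends at the end of each block.

Let $W_{j,t}$ and $v_{j,t}$ be the values of $e^{\gamma X_j}$ at the start and at the end of the interval containing $t$. Over an interval, $X_j$ moves by at most $12M$, so $|v_{j,t}/W_{j,t}-1|\le\lambda$.

A *piece* is the intersection of an interval with a frame. The *activity* of a frame is
$$\sum_j\ \sum_{\text{pieces }I\text{ of learner }j}\Big\|\sum_{t\in I}W_{j,t}g_{j,t}\Big\|_2,$$
computed over the slots of that frame so far. The network tracks this scalar on a spanning tree. It ends the frame $2D$ slots after the activity first reaches $2A$.

Algorithm 1 receives
$$a_n=\frac1{5A}\sum_{j,\ t\in\text{frame }n}W_{j,t}g_{j,t},\qquad\bar a_n=\frac1{5A}\sum_{j,\ t\in\text{frame }n}v_{j,t}g_{j,t}.$$
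Every completed frame lasts more than $2D$ slots, so the required sums arrive in time.

*(b) The analysis.* We prove by induction that $Z_t=\sum_je^{\gamma X_{j,t}}\le2J$. Assume this before slot $t$. For the analysis, end the current intervals, frame and block at $t$, and let $N$ be the number of frames.

All weights satisfy $W\le2J$ and $v\le3J$, so the activity changes by $O(1)$ per slot. Since $A\ge1/\varepsilon$, the activity never exceeds $3A$, and it is at least $A$ in each completed frame. In particular, (3) holds.

*Weights.* Let $f^\star=\langle\theta^\star,z(\cdot)\rangle$ attain (1). For one learner, let $\Delta_k$ be the change of $X_j$ over interval $k$. Let $E_k$ and $\varphi_k\in[0,M]$ be the values of $e^{\gamma X_j}$ and $L_j(f^\star)-L_j^\star$ at the end of that interval, with $E_0=1$ and $\varphi_0=0$. Since $|\gamma\Delta_k|\le1$,
$$\frac{E_k-E_{k-1}}\gamma\le E_k\Big(\Delta_k-\frac{\gamma\Delta_k^2}3\Big),\qquad|E_k-E_{k-1}|\le2\gamma|\Delta_k|E_k .$$
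Convexity gives
$$\Delta_k\le\sum_{s\in\text{interval }k}\langle g_{j,s},\theta_{n(s)}+d_{j,s}-\theta^\star\rangle+\varphi_k-\varphi_{k-1},$$
where $n(s)$ is the frame of slot $s$. Summation by parts gives
$$\sum_kE_k(\varphi_k-\varphi_{k-1})\le Me^{\gamma X_{j,t}}+2\gamma M\sum_kE_k|\Delta_k| .$$
Summing over all intervals and learners,
$$\frac{Z_t-J}\gamma-MZ_t\le5A\sum_n\langle\bar a_n,\theta_n-\theta^\star\rangle+\sum_{j,s}v_{j,s}\langle g_{j,s},d_{j,s}\rangle+\gamma\sum_{j,k}E_k\Big(2M|\Delta_k|-\frac{\Delta_k^2}3\Big). \tag{10}$$

*First term of (10).* By Lemma 1 and $\eta\tau\le2$, it is $O(R+\varepsilon\delta AN)$.

*Second term of (10).* The standard gradient descent bound [22], applied on a piece $I$, gives
$$\sum_{s\in I}\langle g_{j,s},d_{j,s}\rangle\le-\delta\Big\|\sum_{s\in I}g_{j,s}\Big\|_2+\frac{2\delta^2}{\eta'}+\frac{\eta'P|I|}2 .$$
The weight $v$ is constant on a piece and is at least $W/2$. Also $\eta'T\le R$. The second term is therefore at most
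$$-\frac{\delta A(N-1)}2+2\varepsilon^2\delta^2R\sum_{\text{pieces}}v+O(R).$$
At most $JN$ pieces end at the end of a frame, and they contribute $O(\varepsilon\delta AN)$. Every other piece is the last piece of a full interval, and contributes $2\varepsilon^2\delta^2RE_k$.

*Third term of (10).* A full interval contributes at most $-9\gamma M^2E_k=-9\varepsilon^2\delta RE_k$, which cancels the charge for its last piece. Any other interval contributes at most $3\gamma M^2E_k$. There are at most $J(N/\tau+1)$ such intervals, so they contribute $O(R+\varepsilon\delta AN)$ in total.

Altogether, the right side of (10) is at most
$$O(R)+\delta AN\big(O(\varepsilon)-\tfrac12\big)\le O(R).$$
Hence $(1-\gamma M)Z_t\le J+O(\varepsilon)$. Since $\gamma M\le\varepsilon$, this gives $Z_t\le2J$ for small $\varepsilon$, and the induction is complete. Every learner therefore has regret at most $\varepsilon^{-1}R\ln(2J)$, which proves the lemma. ∎
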